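# On intersections of maximal tricliques in tripartite hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching generator of a triadic context is a non-empty componentwise intersection of two different triconcepts. Intersections of arbitrarily many triconcepts are exactly the trisets that every closure operator on the full triset system must fix. We ask how many intersections a context can have, and how this depends on the number $t$ of concepts intersected.

For fixed $n\ge 3$ and $n$-adic contexts with $k$ elements of each type, we prove that the maximum is $2^{nk-\Theta(k/t+k^{1/(n-1)})}$. When $t$ is unrestricted, it is $2^{nk-(n+o(1))k^{1/(n-1)}}$. For $n=3$, $t\to\infty$ and $t=o(\sqrt k)$, it is $2^{3k-(3+o(1))k/t}$. In contrast, a tricontext without phantom edges has at most $(1+o(1))3^{3k/2}$ intersections, and for even $k$ switching generators alone attain this bound. For general tricontexts and $t=2$, the exponential growth rate is shown to be below $8$, but its exact value is left open.

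## 1. Introduction

Closed pattern mining rests on the fact that an intersection of closed sets is closed. In Formal Concept Analysis (Ganter and Wille, 1999), the componentwise intersection of a family of concepts is easy to describe: it equals the intersection of just two concepts, the meet and the join of the family.

The triadic case (Lehmann and Wille, 1995) is less orderly. Ignatov (2016) called the intersections of two triconcepts *switching generators*. He showed that they obstruct closure operators whose values are all triconcepts, and he counted them in the power tricontext, which he regarded as the worst case. He also showed that encoding a ternary relation by a graph may create *phantom edges*.

The maximum number of triconcepts has since been studied. In a $k\times k\times k$ context it is less than $3.384^k$ (Bazin et al., 2018). The corresponding question for intersections does not seem to have been asked:

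> How many of the $8^k$ triples of subsets can be obtained by intersecting triconcepts, and how many triconcepts must be intersected to obtain them?

The power tricontext gives $7^k$ intersections. We show that the true maximum is
$$8^{\,k-(1+o(1))\sqrt k}.$$
If at most $t$ triconcepts are intersected, where $t\to\infty$ and $t=o(\sqrt k)$, the maximum is $8^{\,k-(1+o(1))k/t}$. For every fixed arity $n\ge3$, we find the loss in the exponent up to a constant factor for all $t$, and asymptotically for unrestricted $t$. Such large families require phantom edges: without them the base drops from $8$ to $3^{3/2}\approx5.196$.

Section 2 gives the definitions and the link to closure operators. Section 3 examines three classes of contexts, the last of which supplies our constructions. Section 4 proves the matching bounds. Earlier work is discussed in Section 5, and open questions in Section 6.

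## 2. Multimodal closed patterns and their intersections

### 2.1. Polyadic contexts and concepts

An *$n$-adic context* is a tuple $\mathbb K=(K_1,\dots,K_n,Y)$ with $Y\subseteq K_1\times\dots\times K_n$. Its *concepts* are the componentwise maximal tuples $(A_1,\dots,A_n)$ with $A_i\subseteq K_i$ and $A_1\times\dots\times A_n\subseteq Y$ (Voutsadakis, 2002). Empty components are allowed. The context has *size $k$* if $|K_i|=k$ for all $i$.

We identify a tuple of subsets with a subset of $V=K_1\sqcup\dots\sqcup K_n$ and put $N=|V|$. A *hole* is a set $\{x_1,\dots,x_n\}$ with $x_i\in K_i$ and $(x_1,\dots,x_n)\notin Y$. Let $H$ be the family of holes. A set is *free* if it includes no hole. For $n=3$ the free sets are the trisets, and for every $n$ the concepts are the maximal free sets.

We use the same words for an arbitrary $n$-uniform hypergraph $H$ on $V$. Its holes are its edges, and its concepts are its maximal independent sets. The *link* of a set $T\subseteq V$ is
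$$H(T)=\{e\setminus T : T\subseteq e\in H\}.$$

A *matching* is a family of pairwise disjoint sets. If the members of a matching $M$ have at most $r$ elements each, then the number of subsets of $V$ that include no member of $M$ is at most
$$2^N(1-2^{-r})^{|M|}\le 2^{N-|M|/2^r}. \tag{1}$$

Logarithms are binary, and implied constants depend only on $n$. The word "first" refers to orders fixed in advance on elements, sets and matchings.

### 2.2. Switching generators and closed sets

**Definition 1.** For $t\ge1$, let $\mathcal S_t$ be the family of sets $C_1\cap\dots\cap C_t$, where $C_1,\dots,C_t$ are concepts, not necessarily distinct. Put $\mathcal S_\infty=\bigcup_t\mathcal S_t$. The *deficit* $\delta_n(k,t)$ is defined by
$$\max|\mathcal S_t|=2^{nk-\delta_n(k,t)},$$
where the maximum is over all $n$-adic contexts of size $k$.

The deficit is non-increasing in $t$. The switching generators are the non-empty members of $\mathcal S_2\setminus\mathcal S_1$.

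**Definition 2.** Let $S$ be free. A set $T$ is *compatible* with $S$ if $S\cup T$ is free. A *witness* for an element $z$ is a compatible $(n-1)$-element set $w$ such that $w\cup\{z\}$ is a hole.

**Lemma 1.** *Let $S$ be free.*

1. *If $T$ is compatible with $S$, then $S$ includes no member of $H(T)$.*
2. *If a concept $C\supseteq S$ omits $z$, then $C$ includes a witness for $z$.*
3. *If $z$ has a witness, then some concept $C\supseteq S$ omits $z$.*

**Proof.** The first claim holds because $S\cup T$ includes no hole. For the second, $C\cup\{z\}$ includes a hole $e$, and $e\setminus\{z\}\subseteq C$ is a witness. For the third, let $w$ be a witness and extend $S\cup w$ to a concept. $\square$

**Proposition 1.** *Order the free sets by inclusion, and let $\gamma(S)$ be the set of elements that have no witness. Then $\gamma$ is a closure operator whose family of closed sets is $\mathcal S_\infty$. Every closure operator on the free sets fixes all members of $\mathcal S_\infty$.*

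**Proof.** By Lemma 1, $\gamma(S)$ is the intersection of the concepts that include $S$. This proves the first claim. Any closure operator $\sigma$ fixes the concepts, since it is extensive and they are maximal. Hence $S=\bigcap_j C_j$ implies $S\subseteq\sigma(S)\subseteq\bigcap_j\sigma(C_j)=S$. $\square$

Thus $|\mathcal S_\infty|$ is the least number of closed sets that a closure operator on all free sets can have.

## 3. Candidates for the worst case

### 3.1. The power tricontext

**Example 1.** In the power tricontext of size $k$ (Biedermann, 1998), the relation is "not all three coordinates are equal". Its holes are $k$ disjoint triples, and a concept omits one element of each. Therefore
$$|\mathcal S_1|=3^k,\qquad |\mathcal S_2|=6^k,\qquad |\mathcal S_t|=7^k\quad(t\ge3).$$
Under our conventions it has $6^k-3^k$ switching generators. The value $4^k-3^k$ in Ignatov (2016) counts the triples of pairwise disjoint subsets that do not cover $\{1,\dots,k\}$.

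### 3.2. Dyadic contexts and tricontexts without phantom edges

For $n=2$, disjoint holes do give the worst case.

**Proposition 2.** *Every graph on $N$ vertices satisfies $|\mathcal S_\infty|\le3^{N/2}$. A perfect matching satisfies $|\mathcal S_2|=3^{N/2}$.*

**Proof.** Write $\partial I$ for the set of neighbours of $I$. Choose an independent set $I$, possibly empty, that maximises $|I|-|\partial I|$. Put $B=\partial I$ and $R=V\setminus(I\cup B)$. Then $|B|\le|I|$.

Every independent set $J\subseteq R$ satisfies $|\partial J\cap R|\ge|J|$, since otherwise $I\cup J$ would be a better choice. By a theorem of Tutte (1953), if every independent set $J$ of a graph has at least $|J|$ neighbours, then the vertices can be covered by vertex-disjoint edges and cycles. We apply this to the graph induced on $R$.

An edge has 3 independent sets. A cycle of length $l$ has $a_l$ of them, where $a_3=4$, $a_4=7$ and $a_l=a_{l-1}+a_{l-2}$. By induction $a_l\le3^{l/2}$. So for $S\in\mathcal S_\infty$ there are at most $3^{|R|/2}$ possibilities for $S\cap R$.

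Each $b\in B$ has one of three states: in $S$, outside $S$ but compatible with it, or incompatible. By Lemma 1, an element of $I$ is outside $S$ exactly when it has a compatible neighbour. So these states determine $S\cap(B\cup I)$, and
$$|\mathcal S_\infty|\le3^{|B|+|R|/2}\le3^{N/2}.$$

In a perfect matching, each of the $3^{N/2}$ independent sets is an intersection of two maximal ones. $\square$

In particular, the maximum for dyadic contexts of size $k$ is $3^k$ for every $t\ge2$.

**Definition 3** (after Ignatov, 2016). A *phantom edge* of a tricontext is a hole each of whose three pairs occurs in some triple of $Y$.

**Theorem 1.** *A tricontext of size $k$ without phantom edges satisfies $|\mathcal S_\infty|\le3^{3k/2}+3\cdot4^k$. For even $k$, some such context has at least $3^{3k/2}-4^{k+1}$ switching generators.*

**Proof.** Let $G$ be the graph that joins two elements of different types when no triple of $Y$ contains both. Since there are no phantom edges, a triple with one element of each type is a hole exactly when it includes an edge of $G$.

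It follows that a set meeting all three types is free exactly when it is independent in $G$. The same is true of its supersets. Such a set therefore belongs to $\mathcal S_t$ for the context exactly when it does for $G$. At most $3\cdot4^k$ sets miss a type, so Proposition 2 gives the upper bound.

For even $k$, let $G$ instead be a perfect matching with $k/2$ edges between each pair of types. Let $Y$ consist of the triples that include no edge of $G$. There are no phantom edges, and the correspondence above holds again. Every non-maximal independent set of $G$ that meets all three types is a switching generator. There are at least $3^{3k/2}-2^{3k/2}-3\cdot4^k$ such sets. $\square$

### 3.3. Contexts with a small control set

From now on $n\ge3$. A small set of elements then has enough $(n-1)$-subsets to give a separate witness to every other element.

Let $F$ be a family of $(n-1)$-subsets of a set $A$, which we call the *control set*. For each $w\in F$, add a new element $z_w$ and the hole $w\cup\{z_w\}$. Denote the resulting hypergraph by $H_F$.

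Call $L\subseteq F$ a *line* if, for every $L'\subseteq L$, the only members of $F$ included in $\bigcup L'$ are those of $L'$.

**Lemma 2.** *If $F$ is a union of at most $t$ lines, then $H_F$ satisfies $|\mathcal S_t|\ge2^{|F|}=2^{N-|A|}$.*

**Proof.** Let the lines be $L_1,\dots,L_t$, some possibly empty. Given $F'\subseteq F$, put $B_j=\bigcup(F'\cap L_j)$. The set $B_j\cup\{z_w:w\not\subseteq B_j\}$ is free, so it extends to a concept $C_j$. This concept omits $z_w$ exactly when $w\subseteq B_j$, that is, when $w\in F'\cap L_j$. Hence $\bigcap_jC_j$ omits $z_w$ exactly when $w\in F'$. Different families $F'$ thus give different intersections. $\square$

**Proposition 3.** *Let $n\ge 3$ and $m=k^{1/(n-1)}$.*

1. *If $t\ge n\lceil m\rceil^{n-2}$, then $\delta_n(k,t)\le n\lceil m\rceil$.*
2. *For every finite $t\ge1$, we have $\delta_n(k,t)\le n\lceil k/t\rceil+n(n-2)\lceil t^{1/(n-2)}\rceil$.*

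**Proof.** Indices of types are taken modulo $n$. In both constructions, $A$ has $a$ elements of each type and $F=F_1\cup\dots\cup F_n$. The family $F_i$ has $k-a$ members, each containing one element of every type other than $i$. For $w\in F_i$ we give $z_w$ the type $i$. Then $H_F$ is the family of holes of a context of size $k$. By Lemma 2, a covering of $F$ by $t$ lines gives $\delta_n(k,t)\le na$.

(1) Take $a=\lceil m\rceil$ and choose the families $F_i$ arbitrarily. This is possible because $a^{n-1}\ge k$. Group together the members of $F_i$ that differ only in their element of type $i+1$. The union of a group has no element of type $i$, so it includes no member of $F_j$ for $j\ne i$. It follows that every group is a line. There are at most $na^{n-2}$ groups in total.

(2) Put $q=\lceil k/t\rceil$, $r=\lceil t^{1/(n-2)}\rceil$ and $a=q+(n-2)r$. If $a\ge k$, the claim follows from $\delta_n(k,t)\le nk$. Otherwise partition $A$ into sets $A_{ij}$ for $i\ne j$. Here $A_{ij}$ consists of elements of type $j$, and its size is $q$ if $j=i+1$ and $r$ otherwise.

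For each $i$, choose distinct sets $\pi_{i1},\dots,\pi_{it}$, each consisting of one element from every $A_{ij}$ with $j\ne i,i+1$. Let $F_i$ consist of $k-a$ of the $tq\ge k$ sets $\pi_{il}\cup\{x\}$ with $x\in A_{i,i+1}$. Different families $F_i$ use disjoint parts of $A$. Hence, for each $l$, the members formed from $\pi_{1l},\dots,\pi_{nl}$ together make up a line. $\square$

**Example 2.** For $n=3$ and $t=16$ we obtain at least $8^{15k/16-17}$ intersections. Since $8^{15/16}>7$, the power tricontext is not the worst case when $t\ge16$ and $k$ is large.

## 4. The maximum number of intersections of concepts

We now show that a small control set is unavoidable. The difficulty is that the witnesses depend on the intersection $S$, and there are too many possible families of witnesses for a direct union bound.

The next lemma replaces the witnesses by a small sample. Once the sample is known, each element that occurs in many witnesses nearly halves the number of candidates for $S$. For a family $\mathcal T$ of $(n-2)$-element sets, let $\Gamma(\mathcal T)$ be the graph on $V$ with edge set $\bigcup_{T\in\mathcal T}H(T)$.

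**Lemma 3.** *Let $S$ be free and $X\subseteq V$. Let $F$ be a family of $(n-1)$-subsets of $X$ that are witnesses for distinct elements $z_w\notin X$, $w\in F$. Let $\lambda\ge5$ and $\Delta\ge8n\log\lambda$, and let $A$ be the set of elements lying in at least $\Delta$ members of $F$.*

*Then there is a family $\mathcal T$ of $(n-2)$-subsets of $X$ such that*

- *$|\mathcal T|\le24n|X|^{n-2}(\log\lambda)/\Delta$;*
- *$S$ is independent in $\Gamma(\mathcal T)$;*
- *$\Gamma(\mathcal T)$ has at most $2^{N-(1-5/\lambda)|A|}$ independent sets.*

**Proof.** If $A$ is empty, take $\mathcal T=\emptyset$. Otherwise, put each compatible $(n-2)$-subset of $X$ into $\mathcal T$ independently with probability $p=8n(\log\lambda)/\Delta$. By Lemma 1, $S$ is independent in $\Gamma(\mathcal T)$.

Independently of this, let each $w\in F$ choose one of its elements uniformly as its *owner*. Call $z_w$ a *leaf* of $x\in A$ if $x$ owns $w$ and $w\setminus\{x\}\in\mathcal T$. In that case $\{x,z_w\}$ is an edge of $\Gamma(\mathcal T)$. The resulting stars are vertex-disjoint, because their centres lie in $X$, their leaves lie outside $X$, and each $w$ has only one owner.

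The number of leaves of $x$ is binomial with mean at least $\Delta p/(n-1)\ge8\log\lambda$. By the Chernoff bound, it is below half its mean with probability at most $e^{-\log\lambda}\le1/\lambda$. By Markov's inequality, each of the following statements fails with probability at most $1/3$:

- $|\mathcal T|\le3p|X|^{n-2}$;
- at least $(1-3/\lambda)|A|$ stars have at least $\log\lambda$ leaves.

Fix an outcome in which both hold. In a star with at least $\log\lambda$ leaves, the proportion of vertex subsets that are independent is at most $\frac12+\frac1{2\lambda}\le2^{-(1-2/\lambda)}$. Multiply over these stars and use $(1-2/\lambda)(1-3/\lambda)\ge1-5/\lambda$. $\square$

### 4.1. Intersections of arbitrarily many concepts

For $A,K\subseteq V$, let $f(A,K)$ be the number of $(n-1)$-subsets $w\subseteq A$ such that $w\cup\{z\}\in H$ for some $z\in K$.

**Proposition 4.** *Fix $n\ge3$ and let $N$ be sufficiently large. Put $\mu=N^{1/(n-1)}$ and $\eta=\mu^{-1/2}\log^{3/2}N$. Let $H$ be an $n$-uniform hypergraph on $N$ vertices with $|\mathcal S_\infty|=2^{N-\delta}$, where $\delta\le n\mu$. Then for any sets $K_1,\dots,K_n\subseteq V$ there is a set $A\subseteq V$ such that*
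$$|A|\le\delta+O(\eta\mu)\qquad\text{and}\qquad f(A,K_i)\ge|K_i|-O(\eta N)\quad(1\le i\le n).$$

**Proof.** We attach a set $A$ to each $S\in\mathcal S_\infty$. Each of three steps discards at most $2^{N-\delta-2}$ sets $S$. Some $S$ therefore survives, and its set $A$ will have the required properties.

*Step 1: most witnesses lie in a small set.* Put $\ell=\lceil n\log N\rceil$ and $D=2^{n+1}\ell$. Given $S$, start with $X=\emptyset$ and repeat the following operation for as long as possible:

> Take the first compatible set $T$ with $|T|\le n-1$ for which $H(T)$ includes a matching of $D$ sets disjoint from $X$. Add to $X$ all elements of the first such matching.

The sequence of sets $T$ determines the chosen matchings. Together they form a single matching, and by Lemma 1 none of its members is included in $S$. There are at most $N^n\le2^\ell$ choices for each $T$.

Put $J=\lceil(\delta+2)/\ell\rceil$. By (1), the number of sets $S$ for which the operation is performed at least $J$ times is at most
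$$2^{\ell J}\,2^{N-DJ/2^n}=2^{N-\ell J}\le2^{N-\delta-2}.$$
Discard them. For every remaining $S$, the final set $X$ satisfies
$$|X|\le nD(J-1)\le n2^{n+1}(\delta+2)=O(\mu).$$

For each compatible $T$ with $|T|\le n-1$, let $R(T)$ be the union of a maximal matching among the members of $H(T)$ disjoint from $X$. The set $R(T)$ meets all those members, and $|R(T)|\le nD$ because the process has stopped.

Choose a witness $w(z)$ for every $z\notin S$, and put
$$E=\{z\notin S: z\in X\text{ or }w(z)\not\subseteq X\}.$$
We claim that
$$|E|=O(\mu^{n-2}\log^2N). \tag{2}$$

Let $z\in E\setminus X$ and $e=w(z)\cup\{z\}$. Start with $T=e\cap X$, which has some size $j\le n-2$. As long as $e\cap X\subseteq T\subseteq w(z)$, the set $T$ is compatible and $e\setminus T$ is a member of $H(T)$ disjoint from $X$. So $e\setminus T$ contains an element $x\in R(T)$. Stop if $x=z$; otherwise add $x$ to $T$ and continue.

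This reaches $z$ after at most $n-j$ choices, each from at most $nD$ elements. Hence
$$|E|\le|X|+\sum_{j=0}^{n-2}|X|^j\,n(nD)^{n-j}.$$
Since $D=O(\log N)$, this proves (2).

Now define
$$F=\{w(z):z\notin S\cup E\},\qquad \Delta=\mu^{n-2}\sqrt{(\log N)/\mu}.$$
Let $A\subseteq X$ be the set of elements lying in at least $\Delta$ members of $F$. For each $w\in F$, choose $z_w\notin S\cup E$ with $w(z_w)=w$. These elements are distinct and lie outside $X$.

*Step 2: the set $A$ carries many witnesses.* At most $\Delta|X|=O(N\sqrt{(\log N)/\mu})$ members of $F$ are not included in $A$. We can list these members, the elements of $E$ and the elements of $A$ using $O(\log N)$ bits per item. By (2), there are at most $2^{c_1\eta N}$ possibilities for the three lists, where $c_1$ is a constant.

By Lemma 1,
$$K_i\setminus S=(K_i\cap E)\cup\{z\in K_i:w\cup\{z\}\in H\text{ for some }w\in F\}.$$
So $S$ is determined by $S\setminus K_i$, the three lists, and $f(A,K_i)$ further bits. These bits say which of the sets counted by $f(A,K_i)$ belong to $F$. Consequently, the number of sets $S$ with $f(A,K_i)\le|K_i|-(c_1+1)\eta N$ is at most
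$$2^{N-|K_i|}\cdot2^{c_1\eta N}\cdot2^{|K_i|-(c_1+1)\eta N}=2^{N-\eta N}.$$
Discard them for every $i$. Since $\eta N\ge\mu^{3/2}$ and $\delta\le n\mu$, the total number discarded is at most $2^{N-\delta-2}$ for large $N$.

*Step 3: the set $A$ is small.* Apply Lemma 3 with $\lambda=N$. Its condition on $\Delta$ holds for large $N$, because $\Delta\ge\sqrt{\mu\log N}$. We obtain a family $\mathcal T$ of size $O(\sqrt{\mu\log N})$ such that $S$ is one of at most $2^{N+5-|A|}$ independent sets of $\Gamma(\mathcal T)$.

There are at most $2^{c_2\eta\mu}$ families of $(n-2)$-subsets of $V$ of this size, where $c_2$ is a constant. So the number of remaining sets $S$ with $|A|\ge\delta+c_2\eta\mu+7$ is at most $2^{N-\delta-2}$. Discarding them completes the proof. $\square$

**Theorem 2.** *Fix $n\ge3$ and put $m=k^{1/(n-1)}$. As $k\to\infty$,*
$$nm-O\!\left(\sqrt m\,\log^{3/2}k\right)\le\delta_n(k,\infty)\le n\lceil m\rceil.$$
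*The same bounds hold for $\delta_n(k,t)$ whenever $t\ge n\lceil m\rceil^{n-2}$.*

**Proof.** The upper bound is Proposition 3(1). By monotonicity in $t$, it suffices to prove the lower bound for $t=\infty$.

Take a context attaining $\delta=\delta_n(k,\infty)$. We may assume $\delta\le nm\le n\mu$. Apply Proposition 4 to its types $K_1,\dots,K_n$, and put $a_j=|A\cap K_j|$. Every hole has one element of each type, so
$$\prod_{j\ne i}a_j\ge f(A,K_i)\ge(1-O(\eta))k\qquad(1\le i\le n).$$
Multiplying these inequalities shows that the geometric mean of $a_1,\dots,a_n$ is at least $(1-O(\eta))m$. The arithmetic mean is no smaller, so $|A|\ge(1-O(\eta))nm$. Finally, $\delta\ge|A|-O(\eta\mu)$ and $\eta\mu=O(\sqrt m\log^{3/2}k)$. $\square$

The same argument settles the problem for hypergraphs that need not be $n$-partite.

**Corollary 1.** *Fix $n\ge3$. As $N\to\infty$, the maximum number of intersections of maximal independent sets in an $n$-uniform hypergraph on $N$ vertices is*
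$$2^{\,N-(1+o(1))((n-1)!\,N)^{1/(n-1)}}.$$

**Proof.** Put $b=((n-1)!\,N)^{1/(n-1)}$, so that $b\le n\mu$. Suppose that $|\mathcal S_\infty|=2^{N-\delta}$ with $\delta\le b$. Proposition 4 with all $K_i=V$ gives $\binom{|A|}{n-1}\ge(1-o(1))N$. Hence $|A|\ge(1-o(1))b$, and so $\delta\ge(1-o(1))b$.

For the construction, take $|A|=\lceil b\rceil+n$, so that $\binom{|A|}{n-1}\ge N$. Let $F$ be any family of $N-|A|$ subsets of $A$ of size $n-1$. Each single member of $F$ is a line, so Lemma 2 applies. $\square$

### 4.2. Intersections of at most $t$ concepts

A context may have exponentially many concepts, but most subsets of $V$ are included in none of them outside a small family.

**Lemma 4.** *For each $n$ there is a constant $c$ with the following property. For every $n$-uniform hypergraph and every real $d\ge1$, there is a family $\mathcal C$ of at most $2^{cd}$ concepts such that at most $2^{N-d}$ sets are included in a concept outside $\mathcal C$.*

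**Proof.** Given a concept $C$, put $X_0=\emptyset$ and define recursively
$$H_j=\{e\setminus X_j:e\in H,\ e\cap X_j\subseteq C\},\qquad X_{j+1}=X_j\cup\bigcup M_{j+1}.$$
Here $M_{j+1}$ is the first maximal matching among the members of $H_j$ with at least two elements. No member of $H_j$ is included in $C$. The *state* $(X_j,C\cap X_j)$ determines $H_j$, $M_{j+1}$ and $X_{j+1}$.

Every member of $H_j$ with at least two elements meets $X_{j+1}$. By induction, the members of $H_j$ have at most $n-j$ elements for $j\le n-1$.

If $z\notin C\cup X_{n-1}$, there is a hole $e$ with $e\setminus C=\{z\}$. Then $e\setminus X_{n-1}$ belongs to $H_{n-1}$ and contains $z$, so it equals $\{z\}$. Thus an element $z\notin X_{n-1}$ lies outside $C$ exactly when $\{z\}\in H_{n-1}$. The state at time $n-1$ therefore determines $C$.

Define $b_j=n2^n(1+b_1+\dots+b_{j-1})$. Let $\mathcal C$ consist of the concepts with $|M_j|\le b_jd$ for all $j\le n-1$. The concepts satisfying the first $j$ of these inequalities have at most $2^{n(b_1+\dots+b_j)d}$ different states at time $j$. So $|\mathcal C|\le2^{cd}$ with $c=n(b_1+\dots+b_{n-1})$.

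Now let $S\subseteq C\notin\mathcal C$, and let $j$ be the least index with $|M_j|>b_jd$. There are at most $2^{n(b_1+\dots+b_{j-1})d}$ possibilities for $M_j$, and $S$ includes none of its members. By (1), the number of such sets $S$ for a given $j$ is at most
$$2^{n(b_1+\dots+b_{j-1})d}\,2^{N-b_jd/2^n}=2^{N-nd}.$$
Summing over $j$ gives at most $(n-1)2^{N-nd}\le2^{N-d}$ sets. $\square$

**Theorem 3.** *Fix $n\ge3$. Uniformly over all $k\ge1$ and $t\ge1$,*
$$\delta_n(k,t)=\Theta\!\left(\frac kt+k^{1/(n-1)}\right).$$

**Proof.** Put $m=k^{1/(n-1)}$. For the upper bound, apply Proposition 3(2) with $t'=\min(t,\lfloor m^{n-2}\rfloor)$. We have $k/t'\le k/t+2m$ and $(t')^{1/(n-2)}\le m$. Hence $\delta_n(k,t)\le\delta_n(k,t')=O(k/t+m)$.

For the lower bound, note first that $\delta_n(k,\infty)>0$ for every $k$. Indeed, either $V$ is not free or it is the only concept. Together with Theorem 2, this gives $\delta_n(k,t)\ge c'm$ for all $k$ and $t$, with a constant $c'>0$.

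Next take a context attaining $\delta=\delta_n(k,t)$, and apply Lemma 4 with $d=\delta+1$. At least $2^{N-d}$ members of $\mathcal S_t$ are intersections of $t$ concepts from $\mathcal C$. So $2^{N-d}\le2^{ctd}$, that is,
$$\delta+1\ge\frac{nk}{ct+1}.$$
Since $\delta\ge c'$, this gives $\delta=\Omega(k/t)$. $\square$

**Corollary 2.** *There is an $\varepsilon>0$ such that every tricontext of size $k$ has at most $(8-\varepsilon)^k$ switching generators. More generally, the maximum of $|\mathcal S_{t(k)}|$ over tricontexts of size $k$ is $8^{k-o(k)}$ if and only if $t(k)\to\infty$.*

**Proof.** By Theorem 3, $\delta_3(k,t)/k=\Theta(1/t+1/\sqrt k)$. $\square$

### 4.3. The leading constant in the triadic case

For $n=3$, the second construction in Proposition 3 is also asymptotically optimal.

**Theorem 4.** *For $2\le t\le\sqrt k$,*
$$\left(1-O\!\left(\frac{\log^{3/2}t}{\sqrt t}\right)\right)\frac{3k}t\le\delta_3(k,t)\le3\left\lceil\frac kt\right\rceil+3t.$$
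*In particular, $\delta_3(k,t)=(3+o(1))k/t$ when $t\to\infty$ and $t=o(\sqrt k)$.*

**Proof.** The upper bound is Proposition 3(2). The lower bound follows the plan of Proposition 4. However, $t$ may grow arbitrarily slowly, so the encodings must avoid factors of $\log k$.

By enlarging the implied constant, we may assume that $t$ is large. Put
$$N=3k,\qquad d=N/t,\qquad \Delta=\sqrt{t\log t},\qquad \theta=t^{-1/2}\log^{3/2}t.$$
Then $d\ge t$, $\theta d\ge1$ and $d\Delta\log t=\theta N$.

Take a context with $|\mathcal S_t|=2^{N-\delta}$. We may assume $\delta\le d$. Let $U$ be the union of a maximal matching of holes. Then $U$ meets every hole, and (1) gives $|U|\le24d$.

*Step 1: locating the witnesses.* Given $S\in\mathcal S_t$, start with $X=U$ and $B=\emptyset$, and process the elements $u\in U$ in order:

> Let $M_u$ be the first maximal matching among the pairs of $H(\{u\})$ disjoint from the current $X$, and put $R_u=\bigcup M_u$. If $\{u\}$ is compatible with $S$ and $|M_u|\ge\Delta$, add $u$ to $B$ and add $R_u$ to $X$.

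The final set $B$ determines every $M_u$ and the final set $X$. The family $M=\bigcup_{u\in B}M_u$ is a matching with no member included in $S$. By (1), the number of sets $S$ with $|M|\ge108d$ is at most
$$2^{24d}\,2^{N-27d}\le2^{N-\delta-2}.$$
Discard them. For the others, $|X|\le240d$ and $|B|\le108d/\Delta$.

*Step 2: encoding $S$.* Write $S=C_1\cap\dots\cap C_t$. For each $z\notin S\cup X$, choose a witness $w(z)$ included in some $C_j$. Let $F$ be the family of those chosen witnesses that lie inside $X$. Let $A$ be the set of elements lying in at least $\Delta$ members of $F$.

Assign each $w\in F$ to one index $j$ with $w\subseteq C_j$, and let $W_j$ be the union of the pairs assigned to $j$. Then $W_j\subseteq C_j\cap X$. Each element of $X\setminus A$ lies in fewer than $\Delta$ of the sets $W_j$.

Record the following data:

1. The sets $B$, $S\cap X$ and $A$. This takes $O(d)$ bits.
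2. For each $u\in U$ with $|M_u|<\Delta$ and each $x\in R_u$, whether $x\in S$ and whether $\{u,x\}$ is compatible. This takes $O(d\Delta)$ bits.
3. For each $x\in X\setminus A$, the set $\{j:x\in W_j\}$. This takes $O(d\Delta\log t)$ bits.
4. For each $x\in A$, the set $\{j:x\in W_j\}$. This takes $t|A|$ bits.

We claim that an element $z\notin X$ lies outside $S$ exactly when one of the following holds:

- (a) item 2 records that $z\notin S$;
- (b) $z$ forms a hole with a pair recorded as compatible in item 2;
- (c) $z$ forms a hole with a pair included in some $W_j$.

Each condition implies $z\notin S$. Conversely, let $z\notin S\cup X$. If $w(z)\subseteq X$, then (c) holds. Otherwise, since $U$ meets every hole, we have $w(z)=\{u,y\}$ with $u\in U$ and $y\notin X$.

The pair $\{y,z\}\in H(\{u\})$ is disjoint from $X$, so it meets $R_u$ by the maximality of $M_u$. Hence $R_u\not\subseteq X$, and so $u\notin B$. As $\{u\}$ is compatible, this means that $|M_u|<\Delta$. Now (a) holds if $z\in R_u$, and (b) holds if $y\in R_u$. This proves the claim.

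The data therefore determine $S$. They take at most $t|A|+c_3\theta N$ bits, where $c_3$ is a constant. Put $c_4=c_3+1$. The number of sets $S$ with $|A|\le(1-c_4\theta)d$ is at most $2^{N-\theta N}$. This is at most $2^{N-\delta-2}$, since $\theta N\ge3d$ for large $t$. Discard these sets as well.

*Step 3: counting the remaining sets.* At least $2^{N-\delta-1}$ sets $S$ remain, and each has $|A|>(1-c_4\theta)d$. The members of $F$ were chosen for distinct elements outside $X$, so Lemma 3 applies with $\lambda=t$. It gives a family $\mathcal T$ of one-element subsets of $X$.

Both $B$ and $\mathcal T$ have size at most $s=c_5d\sqrt{(\log t)/t}$, where $c_5$ is a constant. For large $t$ we have $s\le240d$, and a set with at most $240d$ elements has at most
$$(240\,\mathrm e\,d/s)^s=2^{O(\theta d)}$$
subsets of size at most $s$.

The set $B$ is chosen from the fixed set $U$, and it determines $X$, from which $\mathcal T$ is chosen. So only $2^{O(\theta d)}$ graphs $\Gamma(\mathcal T)$ occur. By Lemma 3,
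$$2^{N-\delta-1}\le2^{O(\theta d)}\cdot2^{N-(1-5/t)(1-c_4\theta)d}.$$
Since $1/t\le\theta$ and $\theta d\ge1$, we obtain $\delta\ge(1-O(\theta))d$. $\square$

## 5. Related work

The closest work is Ignatov (2016), from which the notions of switching generator and phantom edge are taken. That paper treats pairwise intersections in power contexts and the complexity of counting them. Its non-existence theorem concerns closure operators whose values are all concepts, so it does not conflict with Proposition 1. The operator $\gamma$ is the standard closure generated by a family of sets.

Graph encodings of multi-relational patterns were studied by Spyropoulou et al. (2014). Boley et al. (2010) gave an algorithm for listing the closed sets of strongly accessible set systems. Proposition 1 and Theorem 2 determine asymptotically how long such a list must be in the worst case when the set system consists of all trisets.

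Extremal questions about the maximal sets themselves go back to Moon and Moser (1965) for graphs. Lonc and Truszczyński (2008) treated 3-uniform hypergraphs. Bazin et al. (2018) showed that the maximum number of minimal transversals of a tripartite 3-uniform hypergraph on $N$ vertices lies between $c\cdot1.4977^N$ and $1.5012^N$. Thus the power tricontext was already known not to maximise the number of concepts. Higher arities are discussed by Bazin et al. (2022). These results concern $t=1$. Squaring the triadic upper bound gives more than $2^N$, so it yields no information even for $t=2$.

Intersections of maximal independent sets are the complements of unions of minimal transversals. Damaschke and Molokov (2009) and Amburg et al. (2019) bound the size of one such union, namely the union of all small minimal transversals. They do not count the different unions. Frankl et al. (2021) count distinct pairwise intersections in a different setting, that of intersecting uniform families.

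Several of our tools adapt familiar ideas. The decomposition in Proposition 2 is of the kind used by Nemhauser and Trotter (1975). The control sets of Section 3.3 resemble monotone address functions (Wegener, 1985). The alternative between a large matching in a link and a small set meeting that link comes from the sunflower argument of Erdős and Rado (1960). Describing a set by a short certificate that confines it to a small family is in the spirit of Kleitman and Winston (1982).

## 6. Conclusion

For fixed $n\ge3$, the maximum number of intersections of $t$ concepts in a context of size $k$ falls short of the trivial bound $2^{nk}$ by a factor of $2^{\Theta(k/t+k^{1/(n-1)})}$. The leading constant in this exponent is $n$ when $t$ is unrestricted. It is $3$ for tricontexts when $t\to\infty$ and $t=o(\sqrt k)$. Dyadic contexts and tricontexts without phantom edges behave differently: their maxima are exponentially smaller than the trivial bounds, and pairwise intersections already achieve the same growth rates.

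Three questions remain open:

1. What is the leading constant for tricontexts when $t\sim\tau\sqrt k$ with $0<\tau<3$?
2. What is the constant in the term $k/t$ for $n\ge4$?
3. What is the exact exponential growth rate of the maximum number of switching generators of a tricontext? Example 1 and Corollary 2 place it between $6$ and $8-\varepsilon$.
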